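# IPA Gradient Estimators Can Have the Wrong Sign in Multi-Flow Stochastic Fluid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether Infinitesimal Perturbation Analysis (IPA) remains unbiased in networks of fluid queues that multiplex several flows in first-in-first-out (FIFO) order. We show that it need not when the links form cycles and have no propagation delay. We construct a finely tuned network with constant service rates, fixed loop-free routes and on/off sources. Its sample path is unique, and its loss volume is continuous in a buffer size. Yet, with probability 1, the IPA derivative is the negative of the true derivative, which is nonzero. The same holds for the cumulative workload, and for service-rate and inflow-rate parameters. In this network no estimator of any kind is unbiased for all smooth laws of the single random input. The cause is an infinite cascade of rate changes, generated by the network itself, which makes the loss a Cantor-type function of the parameter.

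In the other direction, suppose that every cycle has a positive delay, and that the data are bounded step functions, affine in the parameter, whose number of jumps has all moments finite. Then the one-sided IPA derivatives are unbiased and nonparametric in any topology. Their variance can tend to infinity as the delays tend to zero.

**Key words and phrases.** Stochastic Fluid Models (SFM), Infinitesimal Perturbation Analysis (IPA), FIFO networks, bias, singular functions.

## 1 Introduction

Stochastic Fluid Models (SFMs) replace the packets of a communication network by a continuous flow [1]. One reason for using them is gradient estimation. In discrete queues with losses or several customer classes, a small change in a parameter can make the sample performance jump. The sample derivative computed by Infinitesimal Perturbation Analysis (IPA) is then biased [12].

Wardi, Melamed, Cassandras and Panayiotou [18] showed that a single fluid queue is free of this defect. The IPA derivatives of its loss volume and workload, with respect to buffer size, service rate and inflow rate, are unbiased. They are also *nonparametric*, meaning that they are computed from an observed path without knowing its law. These authors attributed the improvement to the continuity of the fluid model. They recalled the conjecture of Wardi and Melamed that it extends to a large class of networks, and identified routing and multiplexing as the main challenge. They expected nonparametric IPA estimators to be available for general SFM networks.

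Later work established unbiasedness for two classes sharing a node [8], for multiclass on/off sources at a common buffer [14], and for tandem networks [16]. General calculi for IPA derivatives were developed for networks [19] and hybrid systems [9], and sufficient conditions for unbiasedness were given in [20]. These calculi rest on hypotheses about the sequence of events. To our knowledge, it has not been decided whether the dynamics of a multi-flow FIFO network themselves guarantee unbiasedness. This paper shows that they do not, and that propagation delays restore it.

1. Without propagation delays, loss volume and workload can be made to equal, up to scale and an additive constant, any series $\sum_n2^{-n}g(f^n(\cdot))$ with $f$ and $g$ continuous piecewise-linear maps on a cube (Theorem 5.1). The network has constant service rates, fixed loop-free routes, and finitely many source rate changes.

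2. Consequently, in such networks IPA can have the wrong sign with probability 1, or fail to exist, although the sample performance is continuous. In the first case no nonparametric unbiased estimator exists at all (Theorem 5.2).

3. If every cycle has a positive delay, then for step-function data satisfying Assumption 6.1 the one-sided IPA derivatives are unbiased at every interior parameter value. This covers any number of flows, any routes, and finite buffers (Theorem 6.1). The variance can diverge as the delays vanish (Corollary 6.2).

The networks of items 1 and 2 are large and finely tuned. Their rate changes accumulate at one instant, so they do not contradict results that assume finitely many events. Proposition 5.3 gives a variant with finitely many events, in which the IPA derivative has no mean.

Several earlier ideas inform the construction. Rate changes are known to multiply in FIFO fluid networks, a phenomenon called the ripple effect [13]. FIFO queues have been used to hold and compress traffic in examples of instability [2, 7]. Oscillating fluid networks with flow control and priorities appear in [3], as does the use of copies of a network to make routes loop-free. Priority networks can simulate computations [11], and hybrid systems can run infinitely many steps in finite time by shrinking their time scale [4]. The new ingredients here are an exact synthesis of arbitrary positive scale-invariant step patterns by FIFO nodes with constant sources, and an exact amplifier of perturbations driven by those patterns.

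Section 2 defines the model. Sections 3 and 4 develop the two ingredients, and Section 5 proves the negative results. Section 6 treats networks with delays, and Section 7 concludes. The proofs for Section 6 are in the appendix.

## 2 Stochastic Fluid Networks

A *node* has a service rate $\beta(t)$, a buffer size $c>0$, and inflow rates $\alpha_k(t)$, one for each flow $k$ that visits it. Put $\alpha=\sum_k\alpha_k$. As in [18], its workload $x\in[0,c]$, outflow rate $\delta$ and loss rate $\gamma$ satisfy, for almost every $t$,

$$\dot x=\alpha-\gamma-\delta,\qquad \gamma=(\alpha-\beta)^+\,1_{\{x=c\}},\qquad \delta=\beta-(\beta-\alpha)^+\,1_{\{x=0\}}. \tag{2.1}$$

Losses are shared in proportion to the inflows:

$$\gamma_k=\gamma\,\alpha_k/\alpha\qquad(\gamma_k=0\text{ if }\alpha=0). \tag{2.2}$$

Let $A_k(t)=\int_0^t(\alpha_k-\gamma_k)$ and $D_k(t)=\int_0^t\delta_k$ be the admitted and discharged volumes of flow $k$. Their totals are $A$ and $D=\int_0^\cdot\delta$. Service is FIFO:

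$$D_k(t)=A_k(s)\quad\text{whenever}\quad D(t)=A(s). \tag{2.3}$$

For given integrable rates, (2.1) is the two-sided reflection of the net inflow, and (2.1)–(2.3) have a unique solution.

A *network* has finitely many nodes and flows. Each flow has a source and a fixed *route*, which is a list of distinct nodes. Two consecutive nodes of a route form a *link*. The outflow of a flow from one node becomes its inflow to the next after the propagation delay of the link, which may be zero. Although routes are loop-free, the links of different routes may form directed cycles. The network starts empty, and a *sample path* is a solution of (2.1)–(2.3) at all nodes on $[0,T]$.

We consider three sample performance functions:

1. the loss volume $L_V=\int_0^T\gamma\,dt$ at a node;
2. the cumulative workload $L_W=\int_0^Tx\,dt$ at a node;
3. the volume $L_F$ lost by one flow along its route.

Let $L(\theta)$ be one of these, as a function of a real parameter, and let $\ell(\theta)=E[L(\theta)]$. The *IPA derivative* is $L'(\theta)$. It is *unbiased* if it is integrable and $E[L'(\theta)]=\ell'(\theta)$.

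## 3 Generation of Scale-Invariant Rate Patterns

In this section and the next, time runs over $(-\infty,0)$, buffers are unlimited, service rates are constant, and there are no delays. Section 5 shows how to start from an empty network.

A *stream* is a group of flows that travel together. We describe networks by *diagrams*. Each input stream of a node is a sum of fixed fractions of sources and of output streams of other nodes. Unused fractions leave the network.

Following a portion of fluid through a diagram gives a *chain* of nodes. If no chain visits a node twice, the diagram is a network in the sense of Section 2. Each chain becomes a route, whose source rate is multiplied by the fractions met along it. This is legitimate because (2.2) and (2.3) are linear in the individual flows once their total is given.

A stream has *profile* $F$ if it carries the volume $-F(t)$ during $[t,0)$. Thus a source of constant rate $a$ has profile $a\,\mathrm{id}$. Define two sets of functions on $(-\infty,0)$:

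- $\mathcal V$ is the vector space of continuous functions with $F(t/2)=F(t)/2$ that have finitely many linear pieces on $[-2,-1]$;
- $\mathcal H$ is the set of $F\in\mathcal V$ whose slopes are all positive.

The set $\mathcal H$ is a group under composition. A profile in $\mathcal H$ repeats one positive rate pattern on time scales that shrink by halves.

Suppose that a node has input profiles $F_1,\dots,F_k$, whose sum $F$ is an increasing homeomorphism of $(-\infty,0)$ with $F(t)>\beta t$. Then the node equations have the solution

$$x(t)=F(t)-\beta t>0,\qquad\text{with output profiles } F_i\big(F^{-1}(\beta t)\big). \tag{3.1}$$

We call this a *draining node*. It first becomes empty at time 0. If the $F_i$ belong to $\mathcal H$, then $\beta$ may be any sufficiently large power of 2, and the outputs are $\beta\,F_i\circ F^{-1}$. So a draining node performs the operation $F_i\mapsto F_i\circ F^{-1}$ with an arbitrarily large gain.

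All intervals $I=[s,t]\subset(-\infty,0)$ used below have endpoint ratio $s/t<2$. The *copies* of $I$ are the disjoint intervals $2^{-n}I$, $n\in\mathbb Z$. Let $h_I\in\mathcal V$ have slope 1 on the copies of $I$ and slope 0 elsewhere. Put $h=h_{[-3/2,-1]}$ and $S_\pm=\mathrm{id}\pm h/2$.

**Lemma 3.1.** Let $\mathcal R$ be the smallest subset of $\mathcal H$ that contains $\mathrm{id},S_+,S_-$ and is closed under sums, positive multiples, and the operation $(F,G)\mapsto F\circ(F+G)^{-1}$. Then $\mathcal R=\mathcal H$.

**Proof.** *Step 1.* Let $\mathcal B$ be the set of $w\in\mathcal V$ such that $\mathrm{id}\pm\varepsilon w\in\mathcal R$ for some $\varepsilon>0$. Since $\mathcal R$ is convex, $\mathcal B$ is a linear subspace. We show that $\mathcal B=\mathcal V$.

If $F\pm\varepsilon w\in\mathcal R$, apply the operation to the pair $\frac12(F\pm\varepsilon w)$, whose sum is $F$. This gives $\mathrm{id}\pm\varepsilon\,w\circ F^{-1}\in\mathcal R$, so $w\circ F^{-1}\in\mathcal B$.

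Use this with $w=h$ and $F=a(\mathrm{id}+bh)$, where $a>0$ and $|b|<1/2$. Since $h(-3/2)=-1$ and $h(-1)=-1/2$, the function $h\circ F^{-1}$ is a positive multiple of $h_I$ with

$$I=[-a(3/2+b),\,-a(1+b/2)].$$

The endpoint ratio $(3+2b)/(2+b)$ takes all values near $3/2$, and $a$ is arbitrary. Subtracting two such functions whose intervals share an endpoint gives $h_I\in\mathcal B$ for every $I$ with ratio near 1. These functions span $\mathcal V$.

*Step 2.* Let $\mathcal G$ be the set of $F$ such that, for each $w\in\mathcal V$, we have $F+\varepsilon w\in\mathcal R$ for all small $|\varepsilon|$. By Step 1, $\mathrm{id}\in\mathcal G$.

Let $F,G\in\mathcal G$ and $w\in\mathcal V$. For small $|\varepsilon|$ we have $W=G+\varepsilon\,w\circ F\in\mathcal R$, and then $F-\varepsilon'W\in\mathcal R$ for some $\varepsilon'>0$. Applying the operation to $(\varepsilon'W,\,F-\varepsilon'W)$ shows that

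$$W\circ F^{-1}=G\circ F^{-1}+\varepsilon w\in\mathcal R.$$

Hence $G\circ F^{-1}\in\mathcal G$, and $\mathcal G$ is a subgroup of $\mathcal H$.

*Step 3.* For every $w\in\mathcal V$ we have $\mathrm{id}+\varepsilon w\in\mathcal G$ when $|\varepsilon|$ is small. Indeed, this function is the midpoint of $\mathrm{id}\in\mathcal G$ and $\mathrm{id}+2\varepsilon w\in\mathcal R$.

Given $F\in\mathcal H$, put $F_s=(1-s)\,\mathrm{id}+sF$. For $s$ near $s_0$,

$$F_s\circ F_{s_0}^{-1}=\mathrm{id}+(s-s_0)(F-\mathrm{id})\circ F_{s_0}^{-1}\in\mathcal G.$$

So the coset $\mathcal GF_s$ is locally constant on $[0,1]$, hence constant. Therefore $F\in\mathcal G\subset\mathcal R$. □

**Proposition 3.2.** For any finite list of profiles in $\mathcal H$, there is a finite diagram of draining nodes, fed only by constant sources, with a solution that delivers streams having those profiles. All its streams have profiles in $\mathcal H$, and no chain visits a node twice.

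In words, FIFO nodes with constant inputs can sustain any positive scale-invariant step pattern. We call this diagram the *generator*.

**Proof.** Choose $\varepsilon>0$ so small that $S_\pm^{-1}-\varepsilon\,\mathrm{id}\in\mathcal H$. By Lemma 3.1 and (3.1), some feed-forward array of draining nodes produces these two profiles, and the listed ones, from constant sources and multiples of $S_\pm$.

Add two *seed nodes*. Each receives one stream $S_\pm^{-1}-\varepsilon\,\mathrm{id}$ and a constant source $\varepsilon\,\mathrm{id}$. By (3.1), the fluid of that source leaves with profile $\beta\varepsilon S_\pm$. The other stream leaves the network there.

Take two copies of this arrangement, and let the seed nodes of each copy supply the array of the other. The input profiles of every node are now prescribed. Choose each service rate to be a power of 2 so large that the node is draining and its outputs cover the amounts required of them. Raising $\beta$ only multiplies the outputs, so these choices do not interfere.

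A chain passes through at most one seed node before entering an array. It crosses that array in order, and then meets at most one seed node, which belongs to the other copy than the first. So it visits no node twice. □

## 4 Transmission of Perturbations

Write $J^\circ$ for the middle third of an interval $J$. A *$J$-signal with base $a>0$ and values $y_0,y_1,\dots$* is a stream with profile $a\,\mathrm{id}-e$, where

- $e$ is continuous and vanishes outside $\bigcup_{n\ge0}2^{-n}J$;
- $e=y_n$ on $2^{-n}J^\circ$.

We call $e$ the *deviation*. Since a profile is nondecreasing,

$$|e|\le 2^{-n}a|J|\quad\text{on }2^{-n}J. \tag{4.1}$$

Merging $J$-signals adds their bases and their values. Taking a fraction scales both.

Let $E=[\xi,\eta]$ contain $J$ in its interior, and let $m$ be the midpoint of $J$. Choose $v\in(\max J,\eta)$ and $\varphi\in\mathcal V$ as follows.

(i) $\varphi(t)=-t$ outside the copies of $E$.

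(ii) $\varphi(\xi)=\varphi(m)=\varphi(v)=-\xi$, and $\varphi>-\xi$ elsewhere in $(\xi,v)$. Moreover, $\varphi>-\xi+a|J|$ on the two closed outer thirds of $J$.

(iii) $\varphi$ is linear on the left half of $J^\circ$ and on $[v,\eta]$, and is steeper on the latter.

Such a choice exists: define $\varphi$ on $J$ first, and then take $v$ close to $\eta$.

**Lemma 4.1.** Let $\pm e$ be the deviation of a $J$-signal with base $a$, and let $e=y_n$ on $2^{-n}J^\circ$, with $|y_n|\le2^{-n}(\eta-\xi)$. Suppose that a node has total input profile $\beta\,\mathrm{id}+\varphi-e$. Then it is empty outside the copies of $E$. On $E$ its output profile is $\beta t+M(t)$, where

$$M(t)=\min_{\xi\le s\le t}(\varphi-e)(s).$$

The function $M$ decreases by $y_0^+$ in the left half of $J^\circ$, decreases by $\eta-\xi-y_0^+$ in $[v,\eta]$, and is constant elsewhere in $E$. The same holds after scaling on each copy of $E$, with $y_n=0$ for $n<0$.

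**Proof.** Outside the copies of $E$, the net input $\varphi-e$ is decreasing. If $x(\xi)=0$, the reflection formula gives $x=\varphi-e-M$ on $E$.

By (ii) and (4.1), $\varphi-e\ge-\xi$ on $[\xi,v]\setminus J^\circ$. On $J^\circ$ we have $\varphi-e=\varphi-y_0$, with minimum $-\xi-y_0$ at $m$. Hence $M=-\xi-y_0^+$ on $[m,v]$. On $[v,\eta]$ the function $\varphi$ decreases to $-\eta\le-\xi-y_0^+$, so $x(\eta)=0$. □

**Proposition 4.2.** Let $J$ and $E$ be as above, let $J'$ be an interval to the right of $E$, and let $a>0$ and $k\ge1$. There are a diagram, called a *gate*, and $\varepsilon_0>0$ with the following properties.

(a) The gate consists of a *first node* followed by $k$ draining nodes. Its inputs are a $J$-signal with base $a$, which visits only the first node, and finitely many fixed auxiliary streams with profiles in $\mathcal H$.

(b) If the input values satisfy $|y_n|\le2^{-n}\varepsilon_0$, then each draining node delivers two $J'$-signals with base $1/2$. Their values are $y_n^+/4$ and $-y_n^+/4$.

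(c) The output deviations on $2^{-n}J'$ depend only on the input deviation on $2^{-n}J$. They are piecewise linear if it is.

In words, a gate takes the positive part of a perturbation and makes any number of copies of it, with either sign.

**Proof.** By scale invariance it suffices to treat $n=0$. Write $y=y_0$.

*The first node.* Put $K=\beta\,\mathrm{id}+\varphi$, with $\beta>4(a+k)$ so large that $K'\ge\beta/2$. The auxiliary streams will bring the total input to $K-e$, so that Lemma 4.1 applies. Let $D$ be the total output profile, and $D^0$ its value when $e=0$.

When $e=0$, the fluid leaving at time $t$ arrived at time $\sigma(t)=K^{-1}(D^0(t))$. We have $\sigma'\le2$, $\sigma(t)\le t$ and $\sigma(v)=v$. Fix $k$ distinct points $t<v$ with $\sigma(t)>\max J$. Let $I_1,\dots,I_k$ be intervals of small length $\rho\le1$ centered at these points.

Let $Q_i\in\mathcal H$ have slope $K'/2$ on the copies of $\sigma(I_i)$, and slope $\rho$ elsewhere. The auxiliary inputs are $Q_1,\dots,Q_k$ and $K-a\,\mathrm{id}-\sum_iQ_i$. The last belongs to $\mathcal H$, since its slope is at least $\beta/4-a-k$.

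The stream $Q_i$ leaves with profile

$$R_i=Q_i\circ(K-e)^{-1}\circ D.$$

When $e=0$ this is $R_i^0=Q_i\circ\sigma\in\mathcal H$, which has slope $\beta/2$ on the copies of $I_i$ and slope at most $2\rho$ elsewhere. In general, $R_i=R_i^0$ outside the copies of $E$.

By Lemma 4.1, $D(t)=\beta t-\xi-y^+$ on $[m,v]$. Also $e=0$ on $\sigma(I_i)$. Hence, whenever $t$ and $t-y^+/\beta$ both lie in $I_i$,

$$R_i(t)=R_i^0(t-y^+/\beta)=R_i^0(t)-y^+/2. \tag{4.2}$$

*The draining nodes.* Fix $i$. Let $\tau\in\mathcal H$ map $E$ onto $J'$, map $I_i$ linearly onto the middle half of $J'$, and be linear on the three remaining pieces of $[\xi,\xi/2]$. Then $\tau(t)>t$ everywhere.

As $\rho\to0$, the slope of $\tau$ on $I_i$ tends to infinity, while its other slopes stay bounded away from zero. Fix $\rho$ so small that $\tau/2-R_i^0\in\mathcal H$ for every $i$.

The $i$th draining node has service rate 1. It receives $R_i$ and the auxiliary streams $\tau/2$ and $\tau/2-R_i^0$. Its total input

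$$B=\tau+R_i-R_i^0$$

is strictly increasing and equals $\tau$ outside the copies of $E$. Therefore $B$ maps $E$ onto $J'$, and $B(t)>t$ everywhere. By (3.1), the stream $\tau/2$ leaves with profile $\frac12\tau\circ B^{-1}$. This equals $t/2$ outside the copies of $J'$.

Let $t\in(J')^\circ$ and $s=\tau^{-1}(t+y^+/2)$. If $\varepsilon_0$ is small, both $s$ and $s-y^+/\beta$ lie in $I_i$. Then (4.2) gives $B(s)=t$, so

$$\tfrac12\tau\big(B^{-1}(t)\big)=t/2+y^+/4.$$

This output is thus a $J'$-signal with base $1/2$ and value $-y^+/4$. The total output profile is $\mathrm{id}$, so the rest of the output is a $J'$-signal with base $1/2$ and value $y^+/4$. Part (c) follows from the formulas for $R_i$ and $B$. □

## 5 IPA Derivatives in Networks without Propagation Delays

### 5.1 Loss Volume and Workload as Iterated Maps

Let $f:[0,1]^r\to[0,1]^r$ and $g:[0,1]^r\to[0,1]$ be continuous and piecewise linear, that is, affine on each simplex of a finite triangulation. Define the continuous function

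$$H(u)=\sum_{n=0}^\infty2^{-n}\,g\big(f^n(u,0,\dots,0)\big),\qquad 0\le u\le1. \tag{5.1}$$

**Theorem 5.1.** There are a network and a horizon $T$ with the following properties.

(a) There are no propagation delays. Service rates are constant and buffers are finite. Each source emits at a constant rate during one time interval and is otherwise silent.

(b) One source has rate $U\in[0,1/2]$. One other datum equals $1+\theta$, with $\theta\in[0,1/2]$. This datum may be chosen to be a buffer size, a service rate or a source rate. All remaining data are fixed.

(c) For each $(\theta,U)$ the sample path exists and is unique.

(d) For a designated node and a designated flow, each of $L_V$, $L_W$ and $L_F$ has the form

$$L(\theta)=\text{const}+\kappa\,H(\theta+U),\qquad\kappa>0.$$

**Proof.** We keep the time axis of Sections 3 and 4, and shift it at the end. Throughout, $\varepsilon>0$ is a small constant, and $z_n=f^n(\theta+U,0,\dots,0)$.

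*Step 1: a loop of gates.* A continuous piecewise-linear function on a cube is a maximum of minima of finitely many affine functions [15]. Affine functions of $z$ are linear functions of $(z,1)$. Also $\max(p,q)=p+(q-p)^+$ and $p=p^+-(-p)^+$. Hence there are matrices $W_1,\dots,W_\nu$, with $\nu\ge2$, such that

$$W_\nu\Pi\,W_{\nu-1}\Pi\cdots W_1\Pi\,(z,1)=\big(f(z)/2,\ 1/2,\ -g(z)\big),\qquad z\in[0,1]^r, \tag{5.2}$$

where $\Pi$ is the coordinatewise positive part. The composite map is positively homogeneous.

Choose disjoint intervals $E_0,\dots,E_{\nu-1}\subset(-2,-1)$, in increasing order, and intervals $J_i$ in their interiors. Put $J_\nu=J_0/2$ and $E_\nu=E_0/2$.

For $0\le i<\nu$, layer $i$ has one gate for each column of $W_{i+1}$. These gates turn $J_i$-signals into $J_{i+1}$-signals. For each row of $W_{i+1}$, form the corresponding linear combination of their outputs. A weight $w$ is obtained by merging $4|w|$ outputs of the appropriate sign, allowing fractions. Add to each combination a *local source* of rate 1.

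The combinations are the inputs of layer $i+1$. Their bases, $1+2\sum|w|$, depend only on the matrices, as do the numbers of outputs needed. So each gate can be designed separately by Proposition 4.2.

The first $r+1$ rows of $W_\nu$ feed layer 0, since a $J_\nu$-signal is a $J_0$-signal with its index shifted by one. The last row feeds a node called the *meter*, described in Step 4. The generator of Proposition 3.2 supplies all auxiliary streams. We call the generator and the gates together the *core*.

Fluid that leaves the generator visits at most two nodes of one gate, and then either the meter or the first node of a gate in the next layer. Since $\nu\ge2$, no chain visits a node twice.

In Step 2 we modify the local sources of layer 0 during $J_0$, so that they carry the values $\varepsilon(z_0,1)$. Proposition 4.2(c) then defines all streams, one layer at a time. By (5.2) and induction, for every $n\ge0$,

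$$\text{layer 0 receives }2^{-n}\varepsilon\,(z_n,1),\qquad\text{the meter receives }-2^{-n}\varepsilon\,g(z_n). \tag{5.3}$$

All intermediate values are bounded by a constant times $2^{-n}\varepsilon$. So the hypotheses of all gates hold when $\varepsilon$ is small. We call this the *ideal solution*. Up to time $-2$ it does not depend on $(\theta,U)$, and there all its streams agree with profiles in $\mathcal H$.

*Step 2: entering the parameter.* A *filler* stream consists of a source of rate $\varepsilon U$, on for one time unit, together with one of the following:

- a source of rate $\varepsilon(1+\theta)$, on for one time unit;
- the outflow of a node that is fed at rate $5\varepsilon$ for one time unit, where $(\beta,c)$ is either $(\varepsilon,\varepsilon(1+\theta))$ or $(\varepsilon(1+\theta),\varepsilon)$.

In the second case the buffer fills, so the node discharges the volume $\beta+c$. In every case the filler has volume $\text{const}+\varepsilon(\theta+U)$, and is delivered within three time units.

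A node of rate 1 receives, in this order, a fixed burst, the filler, and a *marker* flow of fixed volume. The burst is large enough to keep the node busy until the marker has left. The marker therefore leaves at rate 1 during

$$[\,s_1+\varepsilon(\theta+U),\ s_2+\varepsilon(\theta+U)\,].$$

Choose the starting time and the marker volume so that $s_1=\min J_0$ and $s_2=\max J_0-\varepsilon$. Send the marker to the first gate of layer 0, and silence that gate's local source on $[s_1,s_2]$. If $\varepsilon<|J_0|/3$, the two together form a $J_0$-signal with base 1 and values $\varepsilon(\theta+U),0,0,\dots$ The same device with a fixed filler supplies the value $\varepsilon$ for the last coordinate.

*Step 3: starting from an empty network.* When all deviations vanish, the departure time from a core node is an element of $\mathcal H$ as a function of the arrival time. Routes are finite. Hence there is $t_0<-2$ such that, in the ideal solution, all fluid emitted before $t_0$ has left the core by time $-2$.

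Switch the constant sources on at $t_0$ and off at 0. At each core node, add a flow that visits only that node.

- On $[t_0-1,t_0)$ its rate is $\beta+x(t_0)$, where $x$ is the ideal workload.
- After $t_0$, its rate is the rate at which fluid emitted before $t_0$ reaches the node in the ideal solution.

These rates are fixed step functions that vanish after time $-2$.

From $t_0$ on, every core node has its ideal workload and its ideal total inflow. So fluid emitted after $t_0$ moves as it does in the ideal solution. This defines a sample path, which agrees with the ideal solution on $[-2,0)$.

The sample path is unique. No fluid travels between core nodes before $t_0$. Every directed cycle contains a draining node, and these nodes have positive workload on $[t_0,0)$. Suppose that another sample path agrees with ours up to a time $t\in[t_0,0)$. By FIFO, the outflows of all draining nodes are then determined on some interval $[t,t+w]$ with $w>0$. The remaining nodes form a feed-forward network, so the two paths agree up to $t+w$. They therefore agree up to time 0. At that time the core is empty and receives nothing more, and the rest of the network is feed-forward.

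*Step 4: the meter.* Let $a$ and $e$ be the base and deviation of the signal sent to the meter. Choose $\varphi$ as in Section 4 for $J_\nu$, $E_\nu=[\xi,\eta]$ and $a$. The meter has a large service rate $\beta$ and three inputs:

- the signal;
- the designated flow, whose source has rate 1 on $[t_0,0)$;
- an auxiliary stream $(\beta-a-1)\,\mathrm{id}-\varphi\in\mathcal H$.

A further fixed source fills its buffer by time $-2$. The buffer is so large that it does not empty during $[-2,0]$.

The net input of the meter is $-(\varphi+e)$. Hence its free space $c-x$ evolves as the workload in Lemma 4.1, with $-e$ in place of $e$. The volume it loses is the decrease of the running minimum. By (5.3), the relevant values are $y_n=2^{-n}\varepsilon g(z_n)\ge0$.

So within $2^{-n}E_\nu$ the meter loses

- the volume $y_n$, in the left half of $2^{-n}J_\nu^\circ$;
- the volume $2^{-n}(\eta-\xi)-y_n$, in $2^{-n}[v,\eta]$.

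Its other losses do not depend on $(\theta,U)$. In these two places the total inflow rates are $\beta+b_1$ and $\beta+b_2$, where $b_1<b_2$ are the absolute slopes in (iii). By (2.2),

$$L_F=\text{const}+\Big(\frac1{\beta+b_1}-\frac1{\beta+b_2}\Big)\,\varepsilon\,H(\theta+U). \tag{5.4}$$

*Step 5: the designated node.* Send the designated flow from the meter to a node of rate 1, which an earlier fixed burst keeps busy. At a fixed time after the meter has emptied, a last source of rate 1 starts to feed this node, and it stays on until $T$. Its fluid begins to leave, at rate 1, at time $\text{const}-L_F$.

This fluid enters the designated node, which has $\beta=1/2$ and $c=1$. That node fills in two time units and then stays full. For large $T$,

$$L_V=\text{const}+L_F/2,\qquad L_W=\text{const}+L_F.$$

Finally, make every unspecified buffer larger than the total volume emitted. Divide all rates and buffer sizes by $\varepsilon$. Write each step-function source as a sum of sources with one on-period, and shift the time origin. □

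### 5.2 Bias of the IPA Derivatives

Let $L$ be any of the three performance functions in Theorem 5.1(d), with any of the three types of parameter. Let $0<\theta<1/2$.

**Theorem 5.2.**

(a) There is a network as in Theorem 5.1 such that, for $U$ uniform on $[0,1/2]$ and every $\theta$,

$$\ell'(\theta)=\kappa/2,\qquad L'(\theta)=-\kappa/2\quad\text{w.p.1}.$$

(b) In that network, for any fixed $\theta$, no function of the sample path and of an independent randomization is an unbiased estimator of $\ell'(\theta)$ for every law of $U$ that has a smooth density with compact support in $(0,1/2)$.

(c) There is a network as in Theorem 5.1 such that, for $U$ uniform, $\ell$ is continuously differentiable, while $L$ has a finite derivative at no $\theta$ and for no value of $U$.

In words, the estimator in (a) has zero variance and always points the wrong way, and by (b) no other nonparametric estimator can replace it.

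**Proof.** (a) Let $C$ be the Cantor function, extended by $C(s+1)=C(s)+1$. Define

$$\Phi(s)=\begin{cases}3s,&0\le s\le1/3,\\ 1,&1/3\le s\le2/3,\\ 3s-1,&2/3\le s\le1,\end{cases}$$

extended by $\Phi(s+1)=\Phi(s)+2$. Then $C\circ\Phi=2C$. The function $G(s)=\Phi(s)/2-s$ is piecewise linear and 1-periodic, with $|G|\le1/6$. We have

$$C-\mathrm{id}=G+\tfrac12(C-\mathrm{id})\circ\Phi,$$

and $C-\mathrm{id}$ is bounded. Iterating gives

$$C(s)-s=\sum_{n\ge0}2^{-n}G(\Phi^n(s)). \tag{5.5}$$

Take $r=2$. Let $\zeta:\mathbb R/\mathbb Z\to(0,1)^2$ be a piecewise-linear parametrization of the boundary of a triangle. Prescribe

$$f(u,0)=\zeta(2u),\quad f(\zeta(s))=\zeta(\Phi(s)),\quad g(u,0)=u/2,\quad g(\zeta(s))=1/2+G(s).$$

Triangulate the square so that these maps are affine on the edges where they are prescribed. Extend them by assigning arbitrary values in their ranges at the other vertices. By (5.1) and (5.5),

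$$H(u)=\tfrac12\big(1+C(2u)-u\big). \tag{5.6}$$

Since $C'=0$ almost everywhere, $L'(\theta)=-\kappa/2$ w.p.1. On the other hand,

$$\ell'(\theta)=2\kappa\big(H(\theta+\tfrac12)-H(\theta)\big)=\kappa/2.$$

(b) Suppose that $Z$ is such an estimator, and let $z(u)$ be its mean when $U=u$. Then $z$ is locally integrable on $(0,1/2)$. For every admissible density $p$,

$$\int z(u)p(u)\,du=-\kappa\int H(\theta+u)\,p'(u)\,du.$$

By linearity this holds for all test functions. So $H(\theta+\cdot)$ is locally absolutely continuous on $(0,1/2)$. This contradicts (5.6), because $C(2\theta+2u)$ has zero derivative almost everywhere and rises by 1 over that interval.

(c) Take $r=1$, $g(z)=\min(z,1-z)$ and $f=2g$. Then $H(u)=\sum_n2^{-n}\operatorname{dist}(2^nu,\mathbb Z)$. This is Takagi's function, which is continuous and has a finite derivative nowhere [5, 17]. As in (a), $\ell'(\theta)=2\kappa(H(\theta+\frac12)-H(\theta))$, which is continuous. □

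Excluding accumulation of events does not by itself save IPA.

**Proposition 5.3.** There is a network as in Theorem 5.1(a)–(c), except that all sources are postponed by a common random time, with the following properties for $U$ uniform.

(a) W.p.1 there are finitely many rate changes before the horizon, and the number of empty and full periods has finite moments of all orders.

(b) The loss volume of one node is piecewise linear in $\theta$, but $E|L_V'(\theta)|=\infty$ for every $\theta$.

**Proof.** Take $r=1$, $g(z)=z$, and $f$ with four linear pieces of slopes $\pm4$. Postpone the sources by an independent time $S$, uniform on $(0,1)$, and end the horizon at time 0 of the construction. This amounts to stopping the original network at $-S$.

By Proposition 4.2(c), there are then finitely many rate changes. By Lemma 4.1, the number of empty and full periods is $O(1+\log(1/S))$. This proves (a).

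Let $L_V$ be the loss volume of the meter. By Step 4 it is piecewise linear in $\theta+U$. On the event $-S\in2^{-n}[m,v]$, which has probability $2^{-n}(v-m)$, it equals

$$2^{-n}f^n(\theta+U)+\text{a term not depending on }\theta.$$

On this event $|L_V'(\theta)|=2^n$ w.p.1. Summing over $n$ proves (b). □

## 6 IPA Derivatives in Networks with Propagation Delays

The cascade of Section 5 needs perturbations to circulate ever faster. A delay on each cycle prevents this. Let $\Theta$ be a compact interval, and consider any network of Section 2 with fixed delays.

**Assumption 6.1.**

(a) The links with zero delay contain no directed cycle.

(b) The source rates and service rates are step functions on $[0,T]$. Their jump times do not depend on $\theta$, and their total number $N$ of jumps has finite moments of all orders.

(c) The values of these rates, and the buffer sizes, are affine in $\theta\in\Theta$ and bounded by a deterministic constant.

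Part (a) covers all feed-forward networks and all networks with positive delays. Part (b) covers rates modulated by finite Markov chains. No assumption is made about the events inside the network, or about their being simultaneous.

**Theorem 6.1.** Under Assumption 6.1 the sample path exists and is unique. Let $L$ be any of $L_V$, $L_W$ and $L_F$. At every interior $\theta$, the one-sided derivatives $L'_\pm(\theta)$ exist, and

$$E[L'_\pm(\theta)]=\ell'_\pm(\theta).$$

They are computed by a finite causal recursion from the network data, the observed source and service rates, and the slopes of these in $\theta$. For almost every $\theta$, the two-sided derivative exists w.p.1 and is unbiased.

**Proof.** See Appendix A. □

For unlimited buffers and positive delays, the existence and continuous dependence of sample paths are known from the study of dynamic traffic assignment [10]. Theorem 6.1 needs a Lipschitz bound, in the presence of losses.

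The singular behavior of Section 5 remains visible when the delays are small.

**Corollary 6.2.** In the network of Theorem 5.2(a), with $U$ uniform, give every link between core nodes the delay $d>0$. Then for each $\theta\in(0,1/2)$, the IPA derivative $L_F'(\theta)$ is unbiased, and its variance tends to infinity as $d\to0$.

**Proof.** See Appendix A. □

## 7 Conclusion

Continuity of a fluid model is not enough to make IPA unbiased. FIFO multiplexing can copy a perturbation from one flow to many others. Without delays, it can do so infinitely often in finite time, and the entire true gradient can then be hidden from the sample derivative. Nonparametric unbiased estimators therefore do not exist for multi-flow SFM networks in full generality. They do exist, under Assumption 6.1, when every cycle has a delay.

Our examples require exact tuning, so that many buffers empty at the same instant. We have not determined whether bias can persist on an open set of rates, or when all sources are Markov-modulated and the delays are zero. It would also be useful to know how small a biased network can be.

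## Appendix A Proofs for Networks with Propagation Delays

The proofs rest on an estimate for one node. Its bounds on aggregate quantities are of the type obtained in [6], and we derive them for completeness. The additional point is the bound on the outflows of individual flows.

Let $\|\cdot\|$ be the $L^1$ norm on $[0,T]$. Consider two nodes, both starting empty, with integrable data $(\alpha_k,\beta,c)$ and $(\tilde\alpha_k,\tilde\beta,\tilde c)$. Put

$$\Delta=\sum_k\|\alpha_k-\tilde\alpha_k\|+\|\beta-\tilde\beta\|+|c-\tilde c|.$$

**Lemma A.1.**

(a) If $c=\tilde c$, then $\sum_k\|\gamma_k-\tilde\gamma_k\|\le3\Delta$.

(b) Suppose that the $\alpha_k$ and $\beta$ are step functions with $n$ jump times in total. Then the $\delta_k$ are step functions with at most $3n+1$ jump times in total. Moreover,

$$\sup|x-\tilde x|\le\Delta,\qquad\sum_k\|\gamma_k-\tilde\gamma_k\|\le(n+3)\Delta,\qquad\sum_k\|\delta_k-\tilde\delta_k\|\le(8n+3)(n+4)\Delta.$$

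**Proof.** *Aggregate quantities.* Put $\psi=\alpha-\beta$ and $\iota=\beta-\delta$, so that $\dot x=\psi+\iota-\gamma$. If $c=\tilde c$, then almost everywhere

$$\frac d{dt}|x-\tilde x|+|\gamma-\tilde\gamma|+|\iota-\tilde\iota|\le|\psi-\tilde\psi|. \tag{A.1}$$

Indeed, where $x>\tilde x$ we have $\iota=\tilde\gamma=0$, and the case $x<\tilde x$ is symmetric. Where $x=\tilde x$, the derivative vanishes almost everywhere, and the indicators in (2.1) agree for the two nodes.

Next let the rates be the same step functions at both nodes, and let $c<\tilde c$. On each of the $n+1$ intervals where $\psi$ is constant, both workloads move linearly until they reach a boundary. This preserves $0\le\tilde x-x\le\tilde c-c$.

If $\psi>0$ on such an interval, then $\iota=\tilde\iota=0$ there, and $\gamma-\tilde\gamma$ has constant sign. Its integral is the change in $\tilde x-x$, so its absolute value is at most $\tilde c-c$. The case $\psi<0$ is similar.

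Changing first the buffer size and then the rates gives, in the setting of (b),

$$\sup|x-\tilde x|\le\Delta,\qquad\|\gamma-\tilde\gamma\|+\|\iota-\tilde\iota\|\le(n+1)\Delta. \tag{A.2}$$

*Losses.* Let $p_k=\alpha_k/\alpha$, taking any probability vector where $\alpha=0$. We have

$$\gamma\le\alpha,\qquad\alpha|p_k-\tilde p_k|\le|\alpha_k-\tilde\alpha_k|+\tilde p_k|\alpha-\tilde\alpha|.$$

Therefore

$$\sum_k|\gamma_k-\tilde\gamma_k|\le|\gamma-\tilde\gamma|+2\sum_k|\alpha_k-\tilde\alpha_k|.$$

With (A.1) and (A.2), this proves both loss bounds.

*Outflows.* Let $q(s)$ be the vector of shares of the flows in the admitted fluid at cumulative volume $s$, extended as a constant beyond $A(T)$. It is a step function with at most $n$ jumps. By (2.3),

$$\dot A_k=\dot A\,q_k(A),\qquad\delta_k=\delta\,q_k(D).$$

So the $\delta_k$ can jump only at the $n$ jump times of the data, at the at most $n+1$ times when the buffer empties, and when $D$ reaches a jump of $q$. This gives the count $3n+1$.

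Put $\Delta_1=(n+4)\Delta$. By the bounds above, $\Delta_1$ dominates both $\sum_k\|\dot A_k-\dot{\tilde A}_k\|$ and $\|\delta-\tilde\delta\|$. Hence it also dominates $\sup|A-\tilde A|$ and $\sup|D-\tilde D|$.

Write $|\cdot|$ for the $\ell^1$ norm of a vector. We can have $q(D)\ne q(\tilde D)$ only when $\tilde D$ is within $\Delta_1$ of a jump of $q$. Hence

$$\int|q(D)-q(\tilde D)|\,d\tilde D\le4n\Delta_1,$$

and the same holds with $A,\tilde A$ in place of $D,\tilde D$. It follows that

$$\sum_k\|\delta_k-\tilde\delta_k\|\le\Delta_1+4n\Delta_1+\int_0^{\tilde D(T)}|q(s)-\tilde q(s)|\,ds.$$

Since $\tilde D(T)\le\tilde A(T)$, the last integral is at most

$$\int|q(\tilde A)-q(A)|\,d\tilde A+\int|q(A)-\tilde q(\tilde A)|\,d\tilde A\le4n\Delta_1+2\Delta_1.$$

For the second term we used

$$\dot{\tilde A}\,\big(q_k(A)-\tilde q_k(\tilde A)\big)=(\dot{\tilde A}-\dot A)\,q_k(A)+\dot A_k-\dot{\tilde A}_k.$$

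The total is $(8n+3)\Delta_1$. □

**Proof of Theorem 6.1.** Let $d$ be the smallest positive delay, or $d=T$ if there is none. Order the nodes so that every link with zero delay points forward.

Suppose that all rates are known up to time $(i-1)d$. One sweep through the nodes in this order determines them up to time $id$. Thus the sample path is determined uniquely by $j$ applications of the node equations, where $j$ is the number of nodes times $\lceil T/d\rceil$.

By Lemma A.1(b), each application multiplies the number of jump times, plus one, by at most a constant. So at every stage this number is at most a constant times $1+N$. Each application also multiplies the $L^1$ distance between the rates for two parameter values by at most a constant times $(1+N)^2$. By Assumption 6.1(c), for a deterministic constant $b$,

$$|L(\theta)-L(\tilde\theta)|\le b\,(1+N)^{2j}\,|\theta-\tilde\theta|. \tag{A.3}$$

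For a fixed sample, the sweeps compute all jump times, all rate values and $L$ by arithmetic operations and comparisons. The number of these is bounded uniformly in $\theta$. Hence $L$ is a piecewise rational function of $\theta$ with finitely many pieces. By (A.3), its one-sided derivatives exist and are finite.

To compute $L'_+(\theta)$, run the same recursion on rational functions of the parameter, deciding each comparison by its outcome just to the right of $\theta$. Then differentiate the result. The left derivative is obtained likewise. This recursion is causal and makes no use of the probability law.

The Lipschitz constant in (A.3) is integrable, so dominated convergence gives $E[L'_\pm(\theta)]=\ell'_\pm(\theta)$. For each sample, the two derivatives differ at only finitely many $\theta$. Fubini's theorem gives the last assertion. □

**Proof of Corollary 6.2.** Assumption 6.1 holds, because every cycle lies in the core. The markers depend on $(\theta,U)$ only through $\theta+U$. So $L_F=H_d(\theta+U)$, where $H_d$ is Lipschitz and piecewise rational by the preceding proof. Hence $L_F'(\theta)$ exists w.p.1 and is unbiased.

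We claim that $H_d$ converges pointwise, as $d\to0$, to the corresponding function without delays. Use the time axis of the construction, and fix $\theta+U$ and a small $s>0$. Choose $w>0$ smaller than $x(t)/\beta$ for all draining nodes of the undelayed network and all $t\in[t_0,-s]$.

The two networks agree up to time $t_0$. Suppose that all rates converge in $L^1$ up to some $t\in[t_0,-s]$. Then the workloads converge. So for small $d$, each draining node discharges during $[t,t+w]$ only fluid that arrived before $t$.

Apply Lemma A.1(b) to the inflows of these nodes, cut off at $t$. It shows that their outflows converge up to time $t+w$. Translation is continuous in $L^1$, so successive applications of the lemma give the same for the remaining nodes, which form a feed-forward network. By induction, all rates converge up to time $-s$.

In either network, the volume that reaches the meter after $-s$ is at most the content of the core and its links at that time, plus what the constant sources emit afterwards. This is $O(s)+o(1)$ as $d\to0$. Since $s$ is arbitrary, the inflows of the meter converge in $L^1$ over the whole horizon. Lemma A.1(a) now proves the claim.

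The mean of $L_F'(\theta)$ is $2(H_d(\theta+\frac12)-H_d(\theta))$, which is bounded in $d$. Its second moment is $2\int_\theta^{\theta+1/2}(H_d')^2$. If the variance stayed bounded along a sequence $d\to0$, the pointwise limit of $H_d$ would be absolutely continuous on $[\theta,\theta+\frac12]$. By (5.4) and (5.6), it is not. □
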